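# The Critical Horizon of Sparse Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a sparse stochastic bandit, the learner is told that exactly $s$ of the $d$ arms have a positive mean. For fixed $d$ and $T\to\infty$, this is known to reduce the regret from order $d\log T$ to order $s\log T$. We ask when the reduction begins. For Gaussian rewards with separated means and null bad arms, we determine the optimal regret with its leading constant, uniformly in $d$, $s$ and $T$, up to an additive $O(d)$. There is an explicit critical horizon, about $d\,s^{(\mu_1/\mu)^2}$ when the best arm has mean $\mu_1$ and the other good arms have mean $\mu$. Before it, knowing $s$ does not improve the leading term at all. After it, the optimal regret is the value of a linear program with a constraint that the asymptotic theory does not see. An anytime algorithm attains the bound.

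## 1. Introduction

In the stochastic multi-armed bandit problem, a learner pulls one of $d$ arms at each of $T$ rounds and competes with the best arm. Suppose that rewards are Gaussian with unit variance and means $\mu_1>\mu_2\ge\dots\ge\mu_d$, and let $\Delta_a=\mu_1-\mu_a$. As $T\to\infty$, the optimal regret is equivalent to $A\log T$ [7], where
$$A=\sum_{a=2}^d\frac2{\Delta_a}.$$
When $d$ grows with $T$, the factor $\log T$ becomes $\log(T/d)$ [1].

Kwon, Perchet and Vernade [6] introduced the sparse problem, in which the learner knows the number $s$ of arms with positive mean. When the other means are zero, they bound the coefficient of $\log T$ from below by a linear program. In their strong sparsity regime, its value is
$$G=\sum_{i=2}^s\max\Big\{\frac2{\Delta_i},\frac{2\Delta_i}{\mu_i^2}\Big\},$$
and their SparseUCB algorithm matches it up to a constant factor.

The coefficient $G$ does not involve $d$. However, it describes a limit in which $d$ is fixed, whereas sparsity matters most when $d$ is large. The guarantee for SparseUCB also carries an additive term of order $ds$. We therefore ask: *from which horizon on is knowing $s$ worth anything, and what is the optimal regret before the asymptotic rate takes over?*

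The answer comes from the way a count can be used. It rules out the remaining arms only after all $s$ good arms have been found, since a missing one might be the best. Among many good arms, a few start with a long run of rewards that look null. The longest such run has length about $n_*$, where
$$\sum_{i=1}^s e^{-n_*\mu_i^2/2}=1.\tag{1}$$
Finding these arms requires pulling every null arm about $n_*$ times. Ignoring the count requires $2\log(T/d)/\mu_1^2$ pulls of each. The two numbers agree at
$$T_*=d\,e^{\mu_1^2n_*/2}.$$

For fixed $d$, general methods for structured bandits attain the asymptotic constant of Graves and Lai [5]; see [3, 4]. Degenne, Shao and Koolen [4] treat the sparse structure explicitly. They observe experimentally that their algorithms behave like UCB during an initial period. Wagenmaker and Foster [10] bound the time needed to learn a Graves–Lai allocation in general models. These results do not give the leading constant when $d$ and $s$ grow with $T$.

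A cost of order $\log s$ per null arm is known in pure exploration. Simchowitz, Jamieson and Recht [9] and Chen, Li and Qiao [2] prove it, up to constant factors, for identifying the top $s$ arms. Malloy and Nowak [8] find the sharp constant for support recovery with identical signals, with a lower bound for coordinate-wise procedures. A regret minimizer is not required to recover the support, so these bounds do not apply to it. Our result determines when recovering the support becomes worthwhile.

### 1.1 Contributions

We define an explicit quantity $V$, depending on the means and on $(d,s,T)$. For every $\varepsilon>0$, every uniformly efficient algorithm has regret at least $(1-\varepsilon)V-O(d)$ (Theorem 1), and an anytime algorithm has regret at most $(1+\varepsilon)V+O(d)$ (Theorem 2). Both statements hold for all $2\le s<d\le T$, under strong or weak sparsity.

As an example, let $\mu_1=1$ and $\mu_2=\dots=\mu_s=\theta\in(0,1)$. Then
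$$d(s-1)^{1/\theta^2}\le T_*\le d\,s^{1/\theta^2}.$$
If $s\to\infty$, $s/d\to0$ and $T/d\to\infty$, the optimal regret has three regimes.

| Horizon | Optimal regret, up to a factor $1+o(1)$ |
|---|---|
| $T\le T_*$ | $2d\log(T/d)$, as if $s$ were unknown |
| $T>T_*$ and $\log T\ll (d/s)\log s$ | $2\theta^{-2}d\log s$, independent of $T$ |
| $\log T\gg(d/s)\log s$ | $G\log T$ |

## 2. The Sparse Bandit Problem with Many Arms

Let $2\le s<d\le T$, and put $D=d-s$ and $L=\log(T/d)$. Rewards are read from a table of independent variables $X_a(m)\sim\mathcal N(\mu_a,1)$: the $m$-th pull of arm $a$ returns $X_a(m)$. We write $\overline X_a(m)$ for the average of the first $m$ entries of row $a$. If $N_a$ is the number of pulls of arm $a$ in $T$ rounds, the expected regret is
$$\operatorname{Reg}_\mu(T)=\sum_a\Delta_a\,\mathbb E_\mu[N_a].$$

**Assumption 1.** For some $\eta\in(0,1)$, the vector $\mu$ belongs to the following class $\mathcal S_\eta(d,s)$. Exactly $s$ means lie in $[\eta,1/\eta]$, the others are zero, and the largest exceeds all others by at least $\eta$.

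We call the two kinds of arms *good* and *null*. In the analysis, arms are numbered by nonincreasing mean. The learner knows $d$ and $s$, but not this order. The letter $C$ denotes constants that depend only on $\eta$ and on an accuracy $\varepsilon\in(0,1)$.

Let $L_*=\log(T_*/d)=\mu_1^2n_*/2$. By (1), $L_*\ge\log s$ and $n_*\le2\eta^{-2}\log s$.

For $T\le T_*$, define $V=AL$. For $T>T_*$, define $V$ as the minimum of $\sum_{a\ge2}\Delta_an_a$ subject to, for all $2\le i\le s<j\le d$,
$$\frac{n_i\Delta_i^2}2\ge\log\frac Td,\qquad \frac{n_i\mu_i^2}2+\frac{n_j\mu_1^2}2\ge\log T,\qquad n_j\ge n_*.\tag{2}$$
The first two constraints are those of [6], except that their logarithms now differ. The third is new.

The program reduces to one variable, $v=\min_{j>s}n_j\mu_1^2/2$. Set
$$h_i(x)=\max\Big\{\frac{2L}{\Delta_i},\frac{2\Delta_ix}{\mu_i^2}\Big\},\qquad H=\sum_{i=2}^sh_i,\qquad f(v)=\frac{2Dv}{\mu_1}+H(\log T-v).$$
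Then $V=\min_{v\ge L_*}f(v)$ for $T>T_*$. The function $H$ is nondecreasing and $(2s/\eta^3)$-Lipschitz. We will often use the relations
$$AL=\frac{2DL}{\mu_1}+H(0),\qquad H(L)=GL,\qquad V\ge H(0)\ge\eta sL,\qquad s\log\frac ds\le d.\tag{3}$$

## 3. Lower Bound

An algorithm is a family of possibly randomized policies indexed by $(d,s,T)$. It is *anytime* if it does not use $T$. As in [1], we make the usual efficiency requirement uniform in the number of arms.

**Definition 1.** An algorithm is *uniformly efficient* if, for all $\eta,\alpha\in(0,1)$, the ratio $\operatorname{Reg}_\mu(T)/\big(d(T/d)^\alpha\big)$ is bounded over all $2\le s<d\le T$ and $\mu\in\mathcal S_\eta(d,s)$.

Let $\overline{\operatorname{Reg}}_\mu(T)$ be the regret averaged over all relabellings of the arms.

**Theorem 1.** *For every uniformly efficient algorithm and all $\eta,\varepsilon\in(0,1)$, there is a constant $C$ such that, for all $2\le s<d\le T$ and $\mu\in\mathcal S_\eta(d,s)$,*
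$$\overline{\operatorname{Reg}}_\mu(T)\ge(1-\varepsilon)V-Cd.$$

**Remarks.** In this theorem and its proof, $C$ may also depend on the algorithm, through the bounds in Definition 1. The algorithm may know $T$. Averaging over labels prevents it from simply guessing the support, and changes nothing if it treats the arms symmetrically.

**Proof.** It suffices to obtain a factor $1-C_\eta\varepsilon$, with $C_\eta$ depending only on $\eta$, when $1/\varepsilon\ge10$ is an integer. Put $\gamma=\varepsilon\eta$ and $\delta=\varepsilon^2$. The deterministic Proposition 2(i) below gives $V\le Cd(1+L)$, so we may assume that $L$ exceeds any given constant.

Following [9], we let the algorithm start by relabelling the arms at random. It remains uniformly efficient and its regret becomes $\overline{\operatorname{Reg}}_\mu$. It is now *symmetric*: permuting the rows of the table permutes the law of its pulls accordingly.

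All alternatives $\lambda$ used below belong to $\mathcal S_\gamma(d,s)$. If $a$ is the best arm of $\lambda$, efficiency gives
$$\mathbb P_\lambda(N_a\le T/2)\le\frac{2\operatorname{Reg}_\lambda(T)}{\gamma T}\le q:=e^{-(1-\varepsilon)L}.\tag{4}$$

Define
$$\Gamma(n,x)=\delta^{-1/\varepsilon}e^{(1+\varepsilon)nx^2/2}.$$
Let $R$ be the likelihood ratio of $n$ samples, for their true mean against a mean at distance $x$. Since $\mathbb E R^\varepsilon=e^{\varepsilon(1+\varepsilon)nx^2/2}$,
$$\mathbb P\big(R>\Gamma(n,x)\big)\le\delta.\tag{5}$$

The event $\{N_a\le n\}$ does not depend on the entries of row $a$ beyond the $n$-th. Likewise, $\{N_a\le n,\ N_{a'}\le m\}$ depends on these two rows only through their first $n$ and $m$ entries. Below, $n\le T/2$ and $m$ are nonnegative integers, and $j$ is a fixed null arm.

For $2\le i\le s$, raise the mean of arm $i$ to $\mu_1+\gamma$. The classical change of measure, with (4) and (5), gives
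$$\mathbb P_\mu(N_i\le n)\le\delta+\Gamma(n,\Delta_i+\gamma)\,q.\tag{6}$$

The next lemma produces the new constraint.

**Lemma 1 (good arms that look null).** *If $\sum_{i\le s}1/\Gamma(n,\mu_i)\ge2/\delta$, then*
$$\mathbb P_\mu(N_j\le n)\le2\delta+\frac2\delta\,\Gamma(n,\mu_1+\gamma)\,q.$$

*Proof.* Call the first $n$ entries of a row its *head*, and the others its *tail*. Let $P_x=\mathcal N(x,1)^{\otimes n}$ and $z=\sqrt{2\log(1/\delta)}$. Let $\Omega$ be the set of heads with sum at least $-z\sqrt n$. Then $P_0(\Omega)\ge1-\delta$. Put $Q=P_0(\cdot\mid\Omega)$.

For $x\ge0$, on $\Omega$,
$$\frac{dP_x}{dP_0}\ge e^{-nx^2/2-zx\sqrt n}\ge\frac1{\Gamma(n,x)},$$
because $zx\sqrt n\le\varepsilon nx^2/2+z^2/(2\varepsilon)$. Hence, as measures,
$$P_x\ge \frac{Q}{2\Gamma(n,x)}.\tag{7}$$

Choose $p_i\in[0,1/(2\Gamma(n,\mu_i))]$ with $\sum_{i\le s}p_i=1/\delta$. By (7), we can generate the table using independent coins $B_i\sim\operatorname{Bernoulli}(p_i)$, so that the head of good arm $i$ has law $Q$ when $B_i=1$. Let $B_j$ indicate that the head of $j$ lies in $\Omega$. Set
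$$\mathcal M=\{i\le s:B_i=1\}\cup\{j\}.$$
If $N_j\le n$, one of the following three events occurs.

*(a) $B_j=0$.* This has probability at most $\delta$.

*(b) $B_j=1$, and $j$ is the only arm of $\mathcal M$ pulled at most $n$ times.* Condition on all the coins, with $B_j=1$. By symmetry, we may shuffle the rows of $\mathcal M$ uniformly at random. Their heads are i.i.d. with law $Q$, so the shuffled heads are independent of the shuffle.

Consequently, whenever the algorithm pulls an arm of $\mathcal M$ for the $(n+1)$-th time, the tail it opens is uniform among the unopened ones. Event (b) requires that the first $|\mathcal M|-1$ opened tails all differ from that of $j$. Its conditional probability is therefore at most $1/|\mathcal M|$. Moreover,
$$\mathbb E\frac1{|\mathcal M|}=\int_0^1\prod_{i\le s}(1-p_iu)\,du\le\int_0^1e^{-u/\delta}\,du\le\delta.$$

*(c) Some good arm $i$ has $B_i=1$ and $N_i\le n$.* Let $\pi_i$ be the probability of $\{N_i\le n\}$ when the head of $i$ has law $Q$ and the other rows follow $\mu$. Event (c) has probability at most $\sum_ip_i\pi_i$. Let $\lambda$ be $\mu$ with arm $i$ raised to $\mu_1+\gamma$. By (4) and (7),
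$$q\ge\mathbb P_\lambda(N_i\le n)\ge\frac{\pi_i}{2\Gamma(n,\mu_1+\gamma)}.$$
Adding the three bounds proves the lemma. ∎

The second lemma gains a factor $D$ over a single change of measure. This is why the middle constraint of (2) has $\log T$ rather than $\log(T/d)$.

**Lemma 2 (null arms that look good).** *For $2\le i\le s$,*
$$\mathbb P_\mu(N_j\le n,\ N_i\le m)\le3\delta+\Gamma(n,\mu_1+\gamma)\Big(\frac{\Gamma(m,\mu_i)}D+\frac1\delta\Big)q.$$

*Proof.* Call the event $E$. We use the alternative of [6]: $\lambda_i=0$, $\lambda_j=\mu_1+\gamma$, and all other means unchanged. Let $Z$ be its set of $D$ null arms, which contains $i$.

For $k\in Z$, let $g_k$ be the likelihood ratio of the first $m$ entries of row $k$, for mean $\mu_i$ against mean $0$. Put $W=\sum_{k\in Z}g_k$. Let $R$ be the likelihood ratio of the first $n$ entries of row $j$, for mean $0$ against mean $\mu_1+\gamma$. Symmetry within $Z$, followed by a change of measure with density $g_iR$, gives
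$$q\ge\mathbb P_\lambda(N_j\le n)=D\,\mathbb E_\lambda\Big[\mathbf 1\{N_j\le n\}\frac{g_i}W\Big]\ge D\,\mathbb E_\lambda\Big[\mathbf 1_E\frac{g_i}W\Big]=D\,\mathbb E_\mu\Big[\frac{\mathbf 1_E}{RW}\Big].$$
Under $\mu$, each of the inequalities
$$R\le\Gamma(n,\mu_1+\gamma),\qquad g_i\le\Gamma(m,\mu_i),\qquad W-g_i\le D/\delta$$
fails with probability at most $\delta$, by (5) or Markov's inequality. Restricting the last expectation to the event where all three hold proves the lemma. ∎

Appendix A combines (6) with the two lemmas to finish the proof of Theorem 1.

## 4. Patient UCB

### 4.1 The PatientUCB algorithm

The algorithm borrows the two nested sets of arms and the force-log phase from SparseUCB [6], and the exploration level $\ell(t)=\log(t/d)$ from [1]. It has no round-robin phase after initialization. Missing good arms are sought only as fast as ordinary UCB exploration allows.

Given $\Lambda\in[0,\infty]$ and $\kappa\in[0,1]$, define
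$$v(t)=\min\Big\{\ell(t),\ \max\{\Lambda,\ \log s+(1-\kappa)\ell(t)\}\Big\}.$$
The *default* parameters are $(\Lambda,\kappa)=(0,1)$, for which $v(t)=\min\{\ell(t),\log s\}$.

Let $b(m)=2\sqrt{\log(em)/m}$, which is strictly decreasing for $m\ge1$. At round $t>d$, let $m_a$ be the number of previous pulls of arm $a$, and write $\overline X_a=\overline X_a(m_a)$. The *active* arms, the *certified* arms and the indices are
$$\mathcal J=\{a:\overline X_a\ge b(m_a)\},\qquad \mathcal K=\Big\{a:\overline X_a\ge b(m_a)+\sqrt{2(\log t-v(t))/m_a}\Big\},$$
$$U_a(x)=\max\{\overline X_a,b(m_a)\}+\sqrt{2x/m_a}.$$

> **PatientUCB$(\Lambda,\kappa)$.** Pull each arm once. At each later round, apply the first rule whose condition holds.
>
> 1. **Wait.** If $v(t)=\ell(t)$, pull an arm maximizing $U_a(\ell(t))$.
> 2. **Force-log.** If $\mathcal J\ne\mathcal K$, pull an arm of $\mathcal J\setminus\mathcal K$.
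> 3. **Search.** If $|\mathcal K|<s$, pull an arm maximizing $U_a(\ell(t))$.
> 4. **Sparse UCB.** Give certified arms the index $U_a(\ell(t))$ and all others the index $U_a(v(t))$. Pull an arm with the largest index.

The count is used in the last phase. For the best arm to be uncertified there, some null arm must be certified. The certification threshold makes this unlikely enough to compensate for the smaller level $v(t)$.

Put
$$V^\circ=\frac{2D}{\mu_1}\min\{L,L_*\}+GL.$$

**Theorem 2.** *Let $\eta,\varepsilon\in(0,1)$. The following bounds hold for all $2\le s<d\le T$ and $\mu\in\mathcal S_\eta(d,s)$.*

*(a) PatientUCB with default parameters, which uses only $d$ and $s$, satisfies*
$$\operatorname{Reg}_\mu(T)\le(1+\varepsilon)V^\circ+Cd\le(1+\varepsilon)\Big(1+\frac{s}{\eta^4D}\Big)V+Cd.$$

*(b) There is an anytime, uniformly efficient algorithm, depending on $\eta$ and $\varepsilon$, that satisfies*
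$$\operatorname{Reg}_\mu(T)\le(1+\varepsilon)V+Cd.$$

The algorithm in (b) chooses $(\Lambda,\kappa)$ from one pilot experiment. It is described and analysed in Appendix C.

### 4.2 Sketch of the proof

Both parts follow from a bound for fixed parameters. Let $\Phi=AL$ if $v(T)=L$, and otherwise let
$$\Phi=\frac{2D}{\mu_1}\max\big\{v(T),\min\{L,L_*\}\big\}+H\big(\log T-v(T)\big).$$

**Proposition 1.** *For all $(\Lambda,\kappa)$, PatientUCB satisfies $\operatorname{Reg}_\mu(T)\le(1+\varepsilon)\Phi+Cd$.*

Choose $\xi\in(0,\eta/2)$ such that $(1-2\xi/\eta)^{-2}=1+\varepsilon$. After initialization, we distinguish three kinds of pulls.

- A pull is *pessimistic* if it is chosen by comparing indices and the index given to arm 1 is below $\mu_1-\xi$.
- A pull of arm $a$ is *atypical* if $b(m_a)>\xi$, or $|\overline X_a-\mu_a|>\xi$, or $a$ is null and active.
- Every other pull is *regular*.

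Let $\tau$ be the largest $m$ such that $\overline X_i(m)<b(m)$ for some good arm $i$, with $\tau=0$ if there is none.

**Lemma 3.** *The expected number of pessimistic or atypical pulls is at most $Cd$.*

*Main argument.* In the last phase, underestimating an uncertified best arm requires deviations in two independent rows. Their probabilities multiply to a constant times $d/t$, with an extra factor that makes the sum converge.

**Lemma 4.** *$\mathbb E\big(\tau-(1+\varepsilon)n_*\big)_+\le C$.*

*Main argument.* A union bound over the good arms produces the sum in (1).

**Lemma 5.** *The regular pulls contribute at most $(1+\varepsilon)\Phi+D\mu_1(\tau-(1+\varepsilon)n_*)_+$ to $\sum_a\Delta_aN_a$.*

*Main argument.* During a search, some good arm is inactive. Among inactive arms, the least pulled has the largest index. An inactive null arm is therefore selected only while its count is at most $\tau$.

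Full proofs are in Appendix B.

## 5. Optimality and Ranges of Horizons

To describe $V$, define
$$\varphi(k)=\frac{2D(1-k)}{\mu_1}+\sum_{i=2}^s\max\Big\{\frac2{\Delta_i},\frac{2k\Delta_i}{\mu_i^2}\Big\}.$$
This function is convex. Its minimum over $[0,1]$ is the value of the linear program of [6], rescaled to unit variance.

**Proposition 2.**

*(i) If $T>T_*$, then $H(\log d)\le H(0)+Cd$ and*
$$V\le AL-\frac{2D\mu_s^2}{\mu_1^3}\log\frac T{T_*}+Cd.$$

*(ii) For all $T$, with $\rho=s/(\eta^4D)$, we have $V^\circ/(1+\rho)\le V\le V^\circ+Cd$.*

*(iii) If $T>T_*$ and $k_0=1-(L_*-\log s)/L$, then*
$$\Big|V-\frac{2D\log s}{\mu_1}-L\min_{0\le k\le k_0}\varphi(k)\Big|\le Cd.$$

*Proof.* (i) Let $r_i=e^{-n_*\mu_i^2/2}$. Then $\log d\le n_*\mu_i^2/2+dr_i$ and $\sum_ir_i=1$. So, for all $T$ and all $x\ge0$,
$$H(\log d+x)\le\sum_{i=2}^s\Delta_i\max\Big\{\frac{2L}{\Delta_i^2},\ n_*+\frac{2x}{\mu_i^2}\Big\}+\frac{2d}{\eta^3}.\tag{8}$$
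Take $x=(\mu_s/\mu_1)^2(L-L_*)$. Then $n_*+2x/\mu_i^2\le2L/\mu_1^2\le2L/\Delta_i^2$, so $H(\log d+x)\le H(0)+Cd$. Since $L-x\ge L_*$, we also have $V\le f(L-x)$. Both claims follow.

(ii) If $L\le L_*$, then $V=AL\le V^\circ\le AL+2sL/\eta^3\le(1+\rho)V$. If $L>L_*$, then by (3),
$$V\le f(L_*)\le\frac{2DL_*}{\mu_1}+H\Big(L+\log\frac ds\Big)\le V^\circ+Cd.$$
Conversely, every $v\ge L_*$ satisfies $V^\circ\le f(v)+2sv/\eta^3\le(1+\rho)f(v)$.

(iii) For $v=\log s+(1-k)L$, we have $\log T-v=kL+\log(d/s)$. Hence
$$\Big|f(v)-\frac{2D\log s}{\mu_1}-L\varphi(k)\Big|\le Cd.\tag{9}$$
The constraint $v\ge L_*$ reads $k\le k_0$, and $\varphi$ is decreasing on $(-\infty,0]$. ∎

### 5.1 The critical horizon

With $\Lambda=\infty$, PatientUCB always waits and never uses $s$. Its regret is at most $(1+\varepsilon)AL+Cd$. By Theorem 1, it is first-order optimal whenever $T/d\to\infty$ and $T\le T_*$.

Now fix $\beta>0$, and suppose that $L\ge(1+\beta)L_*$ and $D\ge\beta d$. By Proposition 2(i), $V/(AL)$ stays bounded away from $1$ as $L\to\infty$. Thus $L_*$ is the exact threshold for $\log(T/d)$ at which the count starts to help, even when $s$ is proportional to $d$.

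The motivating example of [6] has $d=1500$ and $s=50$. If the other good arms have half the best mean, then $T_*\approx9\times10^9$. This figure is only indicative, since we have not optimized the $O(d)$ terms.

### 5.2 The plateau and the asymptotic regime

If $s\to\infty$, $s/d\to0$ and $T/d\to\infty$, the optimal regret is
$$(1+o(1))\Big(\frac{2d}{\mu_1}\log\frac{\min\{T,T_*\}}d+G\log\frac Td\Big),$$
and the default algorithm attains it. This gives the table in Section 1.1.

For $T>T_*$, we always have $V\ge 2DL_*/\mu_1+H(0)\ge AL_*$. The count therefore saves at most a factor $L/L_*$. This factor is bounded when $T$ is polynomial in $d$ and $s$ is a positive power of $d$.

Finally, for fixed $d$, Proposition 2(iii) gives $V/\log T\to\min_{[0,1]}\varphi$. This recovers the linear program of [6] in both of its sparsity regimes.

## 6. Conclusions and Open Questions

Knowing the number of good arms starts to pay when ordinary exploration has had time to reveal the last of them. Adding this requirement to the asymptotic linear program, with the appropriate logarithms, gives the optimal leading term for all $d$, $s$ and $T$.

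Our results assume that bad arms have mean zero and that the separation $\eta$ is fixed. With several negative means, each level has its own analogue of $n_*$, and we do not know whether one anytime algorithm can be optimal at every horizon. It also remains to treat positive means that shrink with $d$. Finally, for bounded $s$, the plateau has height of order $d$, and our bounds do not determine its constant.

## References

[1] H. P. Chan and S. Hu. Optimal UCB adjustments for large arm sizes. arXiv:1909.02229, 2019.

[2] L. Chen, J. Li and M. Qiao. Nearly instance optimal sample complexity bounds for top-$k$ arm selection. *AISTATS*, 2017.

[3] R. Combes, S. Magureanu and A. Proutiere. Minimal exploration in structured stochastic bandits. *NeurIPS*, 2017.

[4] R. Degenne, H. Shao and W. M. Koolen. Structure adaptive algorithms for stochastic bandits. *ICML*, 2020.

[5] T. L. Graves and T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.*, 35, 1997.

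[6] J. Kwon, V. Perchet and C. Vernade. Sparse stochastic bandits. *COLT*, 2017. arXiv:1706.01383.

[7] T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*, 6, 1985.

[8] M. L. Malloy and R. Nowak. Sequential testing for sparse recovery. *IEEE Trans. Inf. Theory*, 60, 2014.

[9] M. Simchowitz, K. Jamieson and B. Recht. The Simulator: understanding adaptive sampling in the moderate-confidence regime. *COLT*, 2017.

[10] A. Wagenmaker and D. J. Foster. Instance-optimality in interactive decision making: toward a non-asymptotic theory. *COLT*, 2023.

## A. End of the Proof of Theorem 1

Let $c=(1-2\varepsilon)/(1+\varepsilon)^3\ge1-5\varepsilon$. If $x\ge\eta$ and $n\le2cv/x^2$, then
$$\Gamma(n,x)\le\Gamma(n,x+\gamma)\le\delta^{-1/\varepsilon}e^{(1-2\varepsilon)v}.\tag{10}$$
We apply the bounds of Section 3 to the integer parts of the thresholds below. For large $L$, the condition $n\le T/2$ holds each time.

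By (6) and (10), for $2\le i\le s$ and large $L$,
$$\mathbb P_\mu\big(N_i\le2cL/\Delta_i^2\big)\le2\delta.\tag{11}$$

Choose $C_1$ such that $e^{C_1\eta^2/2}\ge2\delta^{-1-1/\varepsilon}$. If $0\le n\le cn_*-C_1$, then $(1+\varepsilon)n\le n_*-C_1$. By (1), the hypothesis of Lemma 1 then holds. Therefore, for large $L$,
$$\mathbb P_\mu\Big(N_j\le\frac{2c\min\{L,L_*\}}{\mu_1^2}-C_1\Big)\le3\delta.\tag{12}$$

**Case 1: $L\le L_*$.** Summing the lower bounds on $\mathbb E N_a$ given by (11) and (12), the regret is at least $(1-3\delta)cAL-Cd$. Here $V=AL$.

**Case 2: $L>L_*$ and $D<\varepsilon d$.** By (11), the regret is at least $(1-2\delta)cH(0)$. Here $H(0)\ge\eta dL/2$, so Proposition 2(i) gives
$$V\le AL+Cd\le(1+4\varepsilon/\eta^2)H(0)+Cd.$$

**Case 3: $L>L_*$ and $D\ge\varepsilon d$.** Let $v\in[0,L]$. If $m\le2c(\log T-v)/\mu_i^2$, then (10) gives
$$\frac{\Gamma(m,\mu_i)}D\le\varepsilon^{-1}\delta^{-1/\varepsilon}e^{(1-2\varepsilon)(L-v)}.$$
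By Lemma 2, for large $L$,
$$\mathbb P_\mu\Big(N_j\le\frac{2cv}{\mu_1^2},\ N_i\le\frac{2c(\log T-v)}{\mu_i^2}\Big)\le3\delta+\frac2\varepsilon\delta^{-2/\varepsilon}e^{-\varepsilon L}\le4\delta.\tag{13}$$

Define the random variables
$$Y=\frac{\mu_1^2N_j}{2c},\qquad w=\max\{Y,L_*\},\qquad x=\begin{cases}\log T-w-\varepsilon L&\text{if }Y\le L,\\0&\text{otherwise.}\end{cases}$$

By (12), $\mathbb E(w-Y)\le C+3\delta L_*$. By symmetry, the null arms contribute
$$D\mu_1\mathbb E N_j\ge\frac{2cD}{\mu_1}\big(\mathbb E w-3\delta L_*\big)-Cd.\tag{14}$$

Now fix $2\le i\le s$. Exclude the event in (11) and the events in (13) for $v\in\{0,\varepsilon L,2\varepsilon L,\dots,L\}$. Their total probability is at most $2\delta+4\delta(1+1/\varepsilon)\le10\varepsilon$.

Outside these events, $\Delta_iN_i\ge c\,h_i(x)$. For $Y>L$, this is (11). For $Y\le L$, use in addition (13) at the smallest grid point $v\ge Y$, which satisfies $v\le w+\varepsilon L$. Since $h_i(x)\le2\eta^{-3}\log T$,
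$$\sum_{i=2}^s\Delta_i\mathbb E N_i\ge c\,\mathbb E H(x)-20\varepsilon\eta^{-3}s\log T.\tag{15}$$

Moreover,
$$H(x)\ge H(\log T-w)-2\varepsilon\eta^{-3}sL-Cd.$$
For $Y\le L$, this is the Lipschitz bound on $H$. For $Y>L$, it follows from $\log T-w\le\log d$ and Proposition 2(i).

Finally, $L>\log s$ implies $s\log T\le2sL+d$. We also have $sL\le V/\eta$ and $2DL_*/\mu_1\le V$. Adding (14) and (15) gives
$$\overline{\operatorname{Reg}}_\mu(T)\ge c\,\mathbb E f(w)-C_\eta\varepsilon V-Cd.$$
Since $w\ge L_*$, we have $f(w)\ge V$. This proves Theorem 1. ∎

## B. Analysis of PatientUCB

**Proof of Lemma 3.** Each arm is pulled at most once at each value of its count. Its expected number of atypical pulls is therefore at most
$$\#\{m:b(m)>\xi\}+\sum_{m\ge1}2e^{-m\xi^2/2}+\sum_{m\ge1}(em)^{-2}\le C.$$

For $x\ge0$, let $E(x)$ be the event that $\overline X_1(m)+\sqrt{2x/m}<\mu_1-\xi$ for some $m\ge1$. A union bound, as in [1], gives
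$$\mathbb P(E(x))\le\sum_{m\ge1}e^{-(\xi\sqrt m+\sqrt{2x})^2/2}\le\frac2{\xi^2}e^{-x-\xi\sqrt{2x}}.$$

Fix $t>d$ and write $\ell=\ell(t)$ and $v=v(t)$. Let $F_t$ be the event that, for some null arm $j$ and some $m\ge1$,
$$\overline X_j(m)\ge b(m)+\sqrt{2(\log t-v)/m}.$$
Since $\log t-v=\log d+\ell-v$,
$$\mathbb P(F_t)\le d\sum_{m\ge1}\exp\Big(-\tfrac12\big(2\sqrt{\log(em)}+\sqrt{2(\log t-v)}\big)^2\Big)\le e^{-(\ell-v)-\xi\sqrt{2(\ell-v)}}.$$

A pessimistic pull at round $t$ implies $E(\ell)$, unless it occurs in the last phase with arm 1 uncertified. In that case $E(v)$ holds. So does $F_t$, because at least $s$ arms are certified and one of them must be null.

The events $E(v)$ and $F_t$ involve different rows, so they are independent. Using $\sqrt v+\sqrt{\ell-v}\ge\sqrt\ell$, the probability of a pessimistic pull is at most $4\xi^{-2}e^{-\ell-\xi\sqrt{2\ell}}$. Its sum over $t>d$ is at most
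$$\frac{4d}{\xi^2}\int_0^\infty e^{-\xi\sqrt{2x}}\,dx=\frac{4d}{\xi^4}.\qquad∎$$

**Proof of Lemma 4.** Let $m\ge(1+\varepsilon)n_*$ satisfy $b(m)\le\xi$. Since $(\mu_i-\xi)^2\ge\mu_i^2/(1+\varepsilon)$, equation (1) gives
$$\mathbb P\big(\exists i\le s:\overline X_i(m)<b(m)\big)\le\sum_{i\le s}e^{-m\mu_i^2/(2(1+\varepsilon))}\le e^{-\eta^2(m-(1+\varepsilon)n_*)/4}.$$
Multiply by $m-(1+\varepsilon)n_*$ and sum over these $m$. The sum is at most $C$. The values of $m$ with $b(m)>\xi$ are bounded by a constant and add at most $C$. ∎

**Proof of Lemma 5.** The function $v(t)$ is nondecreasing. The algorithm is outside the waiting phase exactly when $\ell(t)>\Lambda$ and $\kappa\ell(t)>\log s$, so it never returns to that phase. From then on,
$$\log t-v(t)=\min\{\log t-\Lambda,\ \kappa\ell(t)+\log(d/s)\}$$
is also nondecreasing.

Consider a regular pull of a good arm $i\ge2$ at count $m$. If it is chosen by index, then $\mu_i+\xi+\sqrt{2L/m}\ge\mu_1-\xi$. If it is a force-log pull, then $v(T)<L$ and $\mu_i-\xi<\xi+\sqrt{2(\log T-v(T))/m}$. These two cases give, respectively,
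$$m\le(1+\varepsilon)\frac{2L}{\Delta_i^2},\qquad m\le(1+\varepsilon)\frac{2(\log T-v(T))}{\mu_i^2}.$$

Now consider a regular pull of a null arm at count $m$. The arm is inactive, so it is chosen by index. In the waiting and sparse UCB phases, its level is $v(t)$. Then $\xi+\sqrt{2v(T)/m}\ge\mu_1-\xi$, which gives $m\le(1+\varepsilon)2v(T)/\mu_1^2$.

In the search phase, the same argument gives $m\le(1+\varepsilon)2L/\mu_1^2$. In addition, $\mathcal J=\mathcal K$ has fewer than $s$ elements, so some good arm $i$ is inactive, and $m_i\le\tau$. Both arms have an index of the form $b(u)+\sqrt{2\ell(t)/u}$, which is strictly decreasing in the count $u$. Hence $m\le m_i\le\tau$.

Since $n_*=2L_*/\mu_1^2$, every regular pull of a null arm satisfies
$$m\le(1+\varepsilon)\frac2{\mu_1^2}\max\big\{v(T),\min\{L,L_*\}\big\}+\big(\tau-(1+\varepsilon)n_*\big)_+.$$
The regular pulls of an arm occur at distinct positive counts, so the bounds on $m$ also bound their number. Weighting by the gaps and summing proves the lemma. ∎

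Initialization costs at most $d/\eta$, and each pull costs at most $1/\eta$. Lemmas 3–5 therefore prove Proposition 1.

**Proof of Theorem 2(a).** Here $v(T)=\min\{L,\log s\}\le\min\{L,L_*\}$. If $L\le\log s$, then $\Phi=AL\le V^\circ$. Otherwise,
$$\Phi=\frac{2D}{\mu_1}\min\{L,L_*\}+H\Big(L+\log\frac ds\Big)\le V^\circ+Cd.$$
The second inequality of the theorem is Proposition 2(ii). ∎

## C. Tuning the Parameters

We first bound the cost of inexact parameters. Put
$$e_1=|\Lambda-L_*|,\qquad e_2=\varphi(\kappa)-\min_{[0,1]}\varphi.$$

**Lemma 6.** *For all $T$, $\Phi\le V+Cd(1+e_1)+Le_2$.*

*Proof.* Suppose that $L\le L_*$. If $v(T)=L$, then $\Phi=V$. Otherwise $L>v(T)\ge\Lambda\ge L_*-e_1$. This gives $\log T-v(T)\le\log d+e_1$ and $n_*\le2L/\Delta_i^2+2e_1/\eta^2$ for $2\le i\le s$. By (8),
$$\Phi\le\frac{2DL}{\mu_1}+H(\log d+e_1)\le AL+Cd(1+e_1).$$

Suppose now that $L>L_*$, and let
$$v'=\max\{L_*,\ \log s+(1-\kappa)L\}=\log s+\big(1-\min\{\kappa,k_0\}\big)L.$$
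We claim that
$$\varphi(\min\{\kappa,k_0\})\le\min_{[0,k_0]}\varphi+e_2.$$
This is immediate if $\kappa\le k_0$. If $\kappa>k_0$, convexity shows that either $k_0$ minimizes $\varphi$ on $[0,k_0]$ or $\varphi(k_0)\le\varphi(\kappa)$, and the claim follows in both cases. By (9) and Proposition 2(iii),
$$f(v')\le V+Le_2+Cd.$$

Let $v''=\min\{L,v'\}\ge L_*$. If $v'>L$, Proposition 2(i) gives $f(L)\le AL+Cd\le f(v')+Cd$. So $f(v'')\le f(v')+Cd$ in all cases.

Finally, $|v(T)-v''|\le e_1$, and both cases of the definition of $\Phi$ give
$$\Phi\le\frac{2D}{\mu_1}\max\{v(T),L_*\}+H(\log T-v(T))\le f(v'')+Cde_1.\qquad∎$$

**The tuned algorithm.** If $s\le\varepsilon\eta^4d/2$, use the default parameters. Otherwise, let $M=\max\{M_0,\log d\}$, where the constant $M_0>(2/\eta)^4$ is chosen below.

The first $sd$ rounds of PatientUCB do not depend on $(\Lambda,\kappa)$. After these rounds, pause its clock and run the following pilot on fresh samples.

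1. Pull every arm $\lceil\sqrt M\rceil$ times. Let $x_1\ge\dots\ge x_d$ be the sorted empirical means.
2. Run a new copy of PatientUCB with $\Lambda=\infty$ for $d\lceil\sqrt M\rceil$ rounds. Let $y$ be its average reward.
3. Select each arm independently with probability $M^{-2}$, and pull each selected arm $\lceil M^2\rceil$ times. Keep those whose empirical mean $z_a$ exceeds $M^{-1/4}$. Let $\hat n$ be the least real $n\ge0$ such that $\sum_{a\text{ kept}}e^{-nz_a^2/2}\le1$.

Write $[\cdot]$ for projection onto $[\eta,1/\eta]$. Define $\hat\varphi$ by replacing $\mu_1$, $\mu_i$ and $\Delta_i$ in $\varphi$ with $[y]$, $[x_i]$ and $[y-x_i]$. Let $\kappa$ be its smallest minimizer on $[0,1]$, and set $\Lambda=[y]^2\hat n/2$. Discard the pilot samples and resume PatientUCB.

In what follows, $C$ does not depend on $M_0$.

**Lemma 7.** *The pilot makes at most $Cd\sqrt M$ pulls in expectation, and*
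$$\mathbb E e_1\le CM^{3/4},\qquad\mathbb E e_2\le CdM^{-1/4}.$$

*Proof.* The bound on the number of pulls is immediate.

Sorting contracts $\ell^1$ distances, so $\mathbb E\sum_a|x_a-\mu_a|\le dM^{-1/4}$. By Proposition 1, the regret of step 2 is at most $Cd\log M$. Its reward noise is a martingale with increments of unit variance. Hence
$$\mathbb E|y-\mu_1|\le\frac{C\log M}{\sqrt M}+M^{-1/4}\le CM^{-1/4}.$$
Each term of $\varphi$ is Lipschitz in its parameters on $[\eta,1/\eta]$, so
$$\mathbb E e_2\le2\,\mathbb E\sup_{[0,1]}|\hat\varphi-\varphi|\le CdM^{-1/4}.$$

Let $S(n)$ be the sum of $e^{-n\mu_i^2/2}$ over the selected good arms, and let $n'$ be the least $n\ge0$ with $S(n)\le1$. Then $n'\le n_*\le2M/\eta^2$. Put $n^-=n_*-6\eta^{-2}\log M$. If $n^-\ge0$, equation (1) gives
$$\mathbb E S(n^-)\ge M^{-2}M^3=M,\qquad\operatorname{Var}S(n^-)\le\mathbb E S(n^-).$$
By Chebyshev's inequality, $n'\ge n^-$ with probability at least $1-4/M$. This is trivially true if $n^-<0$.

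Except with probability $2de^{-M^{3/2}/2}\le C/M$, all selected arms satisfy $|z_a-\mu_a|\le M^{-1/4}$. The kept arms are then exactly the selected good arms, and each ratio $z_a^2/\mu_a^2$ lies in $[1/4,9/4]$ and within $CM^{-1/4}$ of $1$. It follows that $|\hat n-n'|\le CM^{-1/4}n'$.

In all cases $\hat n\le2M^{3/2}$, so the exceptional events contribute at most $C\sqrt M$ to $\mathbb E|\hat n-n_*|$. Thus $\mathbb E|\hat n-n_*|\le CM^{3/4}$. We conclude with
$$e_1\le C|\hat n-n_*|+Cn_*|y-\mu_1|.\qquad∎$$

**Proof of Theorem 2(b).** If $s\le\varepsilon\eta^4d/2$, then $s/(\eta^4D)\le\varepsilon$. Part (a) gives the bound $(1+\varepsilon)^2V+Cd$.

Suppose that $s>\varepsilon\eta^4d/2$. For $T\le sd$, the pilot has not started and $\Phi=AL=V$. For $T>sd$, we have
$$M\le M_0+L+C,\qquad V\ge\eta sL\ge\varepsilon\eta^5dL/2.$$
The pilot is independent of the table used by the main run, which lasts at most $T$ rounds. We may therefore apply Proposition 1 conditionally on $(\Lambda,\kappa)$. With Lemmas 6 and 7, this gives
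$$\operatorname{Reg}_\mu(T)\le(1+\varepsilon)V+Cd\big(1+M^{3/4}+LM^{-1/4}\big)\le(1+\varepsilon)V+CM_0^{-1/4}dL+CM_0d.$$
Choose $M_0=M_0(\eta,\varepsilon)$ so that the middle term is at most $\varepsilon V$. Starting from $\varepsilon/3$ in place of $\varepsilon$ yields the stated bound.

It remains to check efficiency on every class $\mathcal S_{\eta'}$, where the pilot may be inaccurate. For any $(\Lambda,\kappa)$, either $\Phi=AL$ or $\log s\le v(T)<L$. By (3), both cases give $\Phi=O(d(1+L))$. The pilot runs only if $T>sd$, and its expected cost is $O(d\sqrt M)=O(d(1+L))$. The implied constants depend only on $\eta$, $\varepsilon$ and $\eta'$, so the algorithm is uniformly efficient. ∎
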